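# Exact Minimax Rates for Infinite-Horizon Off-policy Evaluation with Markov Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

Bennett, Kallus, Li and Mousavi (2020) showed that a latent variable model for states and actions allows the long-run value of a policy to be estimated from confounded data at rate $n^{-1/2}$. They require the confounders to be iid and the proxies to be non-degenerate. We remove both conditions and determine the minimax rate in every model whose confounders satisfy a standard Markov forgetting condition. The rate is $n^{-1/2}$ exactly when a linear balance condition holds. Otherwise no estimator is faster than $n^{-1/6}$, and the risk of weighted estimators does not vanish. The possible rates are exactly $n^{-1/2}$ and $n^{-\gamma}$ for rational $\gamma\in[0,1/6]$. One estimator, which matches products of nearby rewards, attains all of them. In the root-$n$ case it also reduces the cost of a nuisance error $r_n$ from $n^{1/2}r_n^2$ to $r_n$, which is optimal.

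## 1 Introduction

Off-policy evaluation (OPE) asks for the long-run average reward of one policy, given trajectories recorded under another. In observational records, the variables that drove the decisions are often missing, and they often persist over time. Suppose we wish to assess a rule for assigning exercises from the logs of a human tutor. The tutor reacts to a student's fatigue, which also affects performance and is not logged. A student who is tired during one exercise is probably tired during the next.

Bennett et al. (2020) studied this problem when a latent variable model is available for states and actions, but not for rewards. Their main result (Theorems 1 and 2) is that optimally balanced weights are root-$n$ consistent if the confounders are iid and a non-degeneracy condition holds. With nuisances estimated at rate $r_n$, their bound is $\max(n^{-1/2},n^{1/2}r_n^2)$ (Lemma 2). With Markov confounders, it contains a bias term that need not vanish (Theorem 3).

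In this work we find the optimal rate for Markov confounders, with no non-degeneracy or overlap assumption. We attach to each model a rational number $\alpha$, and prove that the minimax risk has order $n^{-\alpha/2}$, without logarithmic factors. The set of values taken by $\alpha$ is exactly
$$\{1\}\cup\big(\mathbb Q\cap[0,1/3]\big).$$
Only $0$ and $1$ occur with iid confounders. The other values arise because persistence makes rewards informative about the confounders of neighboring steps. A weighted average of rewards cannot use this information. With nuisance error $r_n$, our estimator converges at rate $(n^{-1/2}+r_n)^\alpha$, and the power of $r_n$ is sharp for every possible $\alpha>0$.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $Z_{i:j}=(Z_i,\dots,Z_j)$. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the latent model, the reward class and the list of tests fixed in Section 4. They never depend on the reward distribution or on the number and lengths of the trajectories.

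## 2 Problem Setting

The state space $\mathcal S$ and confounder space $\mathcal U$ are standard Borel, and there are $m$ actions. Put $Z_t=(S_t,A_t,S_{t+1})$ and $X_t=(Z_t,U_t)$. Under a policy $\pi$, the process evolves by
$$A_t\sim\pi(\cdot\mid S_t,U_t),\qquad S_{t+1}\sim P_T(\cdot\mid S_t,A_t,U_t),\qquad U_{t+1}\sim Q(\cdot\mid Z_t,U_t).$$
The confounders are iid when $Q$ is a fixed distribution. Given the chain, rewards are independent, and $R_t$ has law $\mathcal R(S_t,A_t,U_t)$ with mean $\mu(S_t,A_t,U_t)$. We regard functions of $(s,a,u)$ also as functions of $x$.

We observe the pairs $(Z_t,R_t)$ along independent trajectories from a behavior policy $\pi_b$. Their lengths are $T_1,\dots,T_N$, and $n=\sum_iT_i$. The evaluation policy is $\pi_e$. We call $\mathcal M=(P_T,Q,\pi_b,\pi_e)$ the *latent model*. It does not include $\mathcal R$.

**Assumption 1 (Mixing).** Each policy induces a unique stationary law. The behavior chain is stationary, and its $\beta$-mixing coefficients satisfy $\sum_k\beta(k)<\infty$.

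The target is $v=\mathbb E_e[\mu(X)]$, where $\mathbb E_e$ refers to the stationary law of $\pi_e$. Other expectations refer to $\pi_b$.

**Assumption 2 (Forgetting).** We have $Q(du'\mid z,u)=f(z,u,u')\rho(du'\mid z)$ for a probability kernel $\rho$, where $\delta\le f\le1/\delta$ for some $\delta\in(0,1]$.

This covers iid confounders on any space, and finite confounder chains with transition probabilities bounded below. Actions may affect later confounders, and $P_T$ is unrestricted.

**Assumption 3 (Reward Class).** The class is $\mathcal G=\{g_\theta=\theta^\top\psi:\theta\in\Theta\}$, where $\psi(s,a,u)\in\mathbb R^p$ is measurable and $G=\sup\|\psi\|_1<\infty$. The set $\Theta\subseteq[-1,1]^p$ is compact and contains a neighborhood of $0$. To exclude a trivial case, the linear form $L(\theta)=\mathbb E_e[g_\theta(X)]$ is nonzero.

**Assumption 4 (Rewards).** We have $\mu\in\mathcal G$ and $\mathbb V[R\mid S,A,U]\le\sigma^2$, for a fixed $\sigma>0$.

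Reward distributions are otherwise arbitrary. In a tabular model, $\mathcal G$ may consist of all functions with a given bound.

These assumptions cover the main result of Bennett et al. (2020), because its hypotheses already force finite dimension. Their class is convex and symmetric, and their state space is finite. Their non-degeneracy condition makes $g\mapsto\mathbb E[g(X)\mid Z]$ injective on the span of the class. That span therefore has dimension at most $m|\mathcal S|^2$.

We study the minimax risk
$$\mathfrak R_n=\inf_{\hat v}\ \sup_{\mathcal R}\ \mathbb E|\hat v-v|.$$
The supremum is over reward laws satisfying Assumption 4, and estimators may use $\mathcal M$. Section 4.1 treats an estimated $\mathcal M$.

## 3 Related Work

Bennett et al. (2020) combined balancing for latent confounders (Bennett and Kallus, 2019) with stationary density ratios (Liu et al., 2018). Other work treats persistent hidden states through invertibility conditions or bridge functions (Tennenholtz et al., 2020; Shi et al., 2022; Miao et al., 2022; Bennett and Kallus, 2024). Those methods do not need a given latent model, so our results do not subsume them. They provide sufficient conditions for estimation, whereas we determine the best rate in each model, including degenerate ones.

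Hu and Wager (2023) obtain polynomial minimax rates over a class of partially observed processes with unknown dynamics and unconfounded actions. Kallus and Zhou (2020) bound values that are not identified. It is known from instrumental variable problems that a functional can be root-$n$ estimable without completeness (Severini and Tripathi, 2012). Our balance condition is of that type.

The closest technical work is Abraham et al. (2023), on two-state hidden Markov models close to independence. They bound the relative entropy of a trajectory by $n$ times a squared distance between laws of three observations. They match the resulting lower bounds with a minimum distance estimator, and their learning threshold involves the sixth power of the separation between emissions. We follow the same plan. Our Lemma 4 supplies the relative entropy bound for known dynamics on arbitrary hidden spaces, with any $\delta>0$.

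Several other ideas are borrowed. Moduli of continuity as a description of minimax rates go back to Donoho and Liu (1991). Belkin and Sinha (2010) used Hilbert's basis theorem and quantifier elimination to prove polynomial upper bounds for moment estimators. Complex extensions of filters appear in Han and Marcus (2006), and backward minorization is standard (Cappé et al., 2005). Lemma 3 is a case of the classical division theorem with bounds, associated with Cartan, Grauert and Hironaka; we include a proof.

## 4 Theory for Minimax Policy Evaluation

A *test* consists of a length $\ell$, a measurable set $B$ of values of $Z_{1:\ell}$, and a nonempty set $I\subseteq[\ell]$. For each $\ell$, let $B$ range over a countable algebra generating the Borel sets. List the resulting tests as $(\ell_j,B_j,I_j)_{j\ge1}$, repeating entries if necessary so that $\ell_j\le j$. Define
$$M_j(\theta)=\mathbb E\Big[\mathbf 1\{Z_{1:\ell_j}\in B_j\}\prod_{i\in I_j}g_\theta(X_i)\Big].$$
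This is a homogeneous polynomial of degree $|I_j|$, possibly zero. When $\mu=g_\theta$, it is also the expectation of the observable quantity $\mathbf 1\{Z_{1:\ell_j}\in B_j\}\prod_{i\in I_j}R_i$.

Let $\mathcal I\subseteq\mathbb R[\theta,\theta']$ be the ideal generated by all the differences $M_j(\theta)-M_j(\theta')$. By Hilbert's basis theorem, the first $J_0$ differences generate it, for some finite $J_0$. Set $\ell_0=\max_{j\le J_0}\ell_j$ and
$$D(\theta,\theta')=\max_{j\le J_0}|M_j(\theta)-M_j(\theta')|,$$
$$\omega(\epsilon)=\max\big\{|L(\theta)-L(\theta')|:\ \theta,\theta'\in[-1,1]^p,\ D(\theta,\theta')\le\epsilon\big\}.$$

**Theorem 1 (Exact Rate).** *Under Assumptions 1–4, there is a rational $\alpha\in[0,1]$ with $c\epsilon^\alpha\le\omega(\epsilon)\le C\epsilon^\alpha$ for $0<\epsilon\le1$. If all trajectories have length at least $\ell_0$, then*
$$c\,n^{-\alpha/2}\le\mathfrak R_n\le C\,n^{-\alpha/2}.$$
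*For arbitrary lengths, every estimator has error at least $cn^{-\alpha/2}$ with probability at least $1/4$ under some admissible reward law. The law of the observed process determines $v$ throughout the class if and only if $\alpha>0$.*

We call $\alpha$ the *exponent* of the model. In particular, identification alone implies a polynomial rate. The next condition decides whether that rate is root-$n$.

**Balance condition.** Whenever $g\in\mathcal G$ satisfies $\mathbb E[g(X_i)\mid Z_{1:\ell}]=0$ almost surely for all $\ell$ and all $i\le\ell$, we have $\mathbb E_e[g(X)]=0$.

A *weighted estimator* has the form $\hat\tau_W=n^{-1}\sum_iW_iR_i$, where the weights may depend on all observed states and actions.

**Theorem 2 (Gap).** *Suppose Assumptions 1–4 hold.*

*(a) If the balance condition holds, then $\alpha=1$. For trajectories of length at least $\ell_0$, an unbiased weighted estimator with $|W_i|\le C$ has risk at most $Cn^{-1/2}$.*

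*(b) If it fails, then $\alpha\le1/3$, so $\mathfrak R_n\ge cn^{-1/6}$. Moreover, every weighted estimator has worst-case risk at least $c$.*

*(c) With iid confounders, tests of length one generate $\mathcal I$, the balance condition need only be checked for $\ell=1$, and $\alpha\in\{0,1\}$.*

Non-degeneracy requires that $\mathbb E[g\mid Z]=0$ imply $g=0$. The balance condition is weaker in two ways: it conditions on whole trajectories, and it asks only that the value of $g$ vanish. By (b), no weaker condition gives the root-$n$ rate, even for nonlinear estimators. The next result shows that there is no other restriction on the exponent.

**Theorem 3 (All Remaining Rates Occur).** *Every rational $\alpha\in[0,1/3]$ is the exponent of a model satisfying Assumptions 1–3 with finite $\mathcal S$ and $\mathcal U$ and two actions. In this model $(U_t)$ is an autonomous Markov chain, $\pi_b\ge1/4$, and $\pi_e$ does not depend on $U$.*

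### 4.1 Sensitivity to Nuisance Estimation Error

Fix any $J\ge J_0$ with $\max_{j\le J}\ell_j\le\min_iT_i$. Let $\bar M_j$ be the average of
$$\mathbf 1\{Z_{t+1:t+\ell_j}\in B_j\}\prod_{i\in I_j}R_{t+i}$$
over all windows contained in a trajectory. Write $\|y\|_*=\sum_{j\le J}|y_j|/j!$. Given polynomial estimates $\hat M_j$ and $\hat L$ of $M_j$ and $L$, take a measurable minimizer
$$\hat\theta\in\arg\min_{\theta\in\Theta}\|\hat M(\theta)-\bar M\|_*,\qquad \hat v=\hat L(\hat\theta).\tag{1}$$
The nuisance error is
$$\eta=\sup_{\theta\in\Theta}\|\hat M(\theta)-M(\theta)\|_*+\sup_{\theta\in\Theta}|\hat L(\theta)-L(\theta)|.$$

**Theorem 4.** *Suppose Assumptions 1–4 hold. If $\eta=0$, the estimator (1) has risk at most $Cn^{-\alpha/2}$, with $C$ independent of $J$. If $\eta=O_p(r_n)$ with $r_n=O(1)$, then*
$$\hat v=v+O_p\big((n^{-1/2}+r_n)^\alpha\big).$$
*The nuisances may be fitted on the same data.*

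**Theorem 5.** *For every rational $\alpha\in(0,1/3]\cup\{1\}$ there are finite latent models $\mathcal M_r$, $0\le r\le1/2$, with a common reward class and the following properties.*

*(i) The exponent of $\mathcal M_0$ is $\alpha$.*

*(ii) Using $\mathcal M_0$ in place of $\mathcal M_r$ gives $\eta\le Cr$.*

*(iii) There are admissible reward laws under $\mathcal M_0$ and $\mathcal M_r$ that produce identical data distributions, and values at least $cr^\alpha$ apart.*

*The constants do not depend on $r$.*

Thus no procedure can guarantee error $o(r^\alpha)$ from a latent model accurate only to order $r$, however large the sample. This includes doubly robust procedures.

## 5 Methodology

The estimator (1) uses none of $\alpha$, $\sigma$ and $r_n$. With growing trajectories it does not need $J_0$ either, since any choice $J\to\infty$ with $J\le\min_iT_i$ is eventually valid. It remains to supply $\hat M$ and $\hat L$.

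### 5.1 Using a Fitted Markov Model

Compute $\hat M$ from a fitted initial law and transition kernel for the behavior chain. Compute $\hat L$ from a fitted stationary law for $\pi_e$. Suppose all three are within $r$ of the truth in total variation, uniformly over starting points for the kernel. Coupling one step at a time shows that the laws of $X_{1:\ell}$ are within $\ell r$. Hence
$$\eta\le2Gr+\sum_{j\ge1}\frac{2j\max(1,G)^j}{j!}\,r\le Cr.\tag{2}$$

### 5.2 Using a Posterior and a Density Ratio

We can also use the inputs of Bennett et al. (2020). Let $\varphi(\cdot\mid z)$ be the law of $U$ given $Z=z$. Let $d(s)$ be the ratio of the stationary state probabilities under $\pi_e$ and $\pi_b$.

**Corollary 1.** *Suppose Assumptions 1–4 and the balance condition hold, the confounders are iid, $\mathcal S$ is finite, $d$ exists, and $\pi_e$ depends only on $S$. Let $r_n\le1$. Suppose that for each $z=(s,a,s')$ of positive probability,*
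$$\sup_{g\in\mathcal G,\ a'}\Big|\int g(s,a',u)\,(\hat\varphi-\varphi)(du\mid z)\Big|+|\hat d(s)-d(s)|=O_p(r_n).$$
*Then (1) can be implemented from $\hat\varphi$ and $\hat d$ with error $O_p(n^{-1/2}+r_n)$, for arbitrary trajectory lengths.*

Since $r_n$ is the geometric mean of $n^{-1/2}$ and $n^{1/2}r_n^2$, this bound is never of larger order than theirs. It is of smaller order whenever $\sqrt n\,r_n\to\infty$. Consistency now needs only $r_n\to0$, in place of $r_n=o(n^{-1/4})$.

## 6 Examples

**First Example.** The rate $n^{-1/6}$ already occurs with one state and a binary confounder. Let $(U_t)$ be a chain on $\{0,1\}$ with positive transitions, stationary mean $\pi\ne1/2$ and second eigenvalue $\lambda\ne0$. The behavior policy picks $a\in\{0,1\}$ uniformly, and the evaluation policy picks $a=u$. Let $\mathcal G$ consist of all functions bounded by one.

Put $b_a=\mathbb E[\mu(a,U)]$ and $\Delta_a=\mu(a,1)-\mu(a,0)$. Then
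$$v=(1-\pi)b_0+\pi b_1+\pi(1-\pi)(\Delta_1-\Delta_0).$$
The linear moments involve only $b_0$ and $b_1$, so the balance condition fails. The chain is reversible, and conditioning on $U_2$ gives
$$\mathbb E\Big[\prod_{t=1}^3(R_t-b_a)\ \Big|\ A_1=A_2=A_3=a\Big]=\lambda^2\pi(1-\pi)(1-2\pi)\Delta_a^3.$$
Hence $\Delta_a^3$ is a polynomial in the $M_j$, and $\omega(\epsilon)\le C\epsilon^{1/3}$. By Theorem 2, the minimax rate is exactly $n^{-1/6}$. If instead $\lambda=0$, the value is not identified.

**Second Example.** Assumption 2 cannot simply be deleted. Take one state, uniform behavior actions in $\mathbb Z_3$, and $U_{t+1}=U_t+A_t$ modulo $3$. Let $g_\theta=\theta(3\cdot\mathbf 1\{u=0\}-1)$, and let $\pi_e$ pick $a=-u$. Then $v=2\theta$.

Each $U_t$ is uniform given all the actions, so the balance condition fails. However, the actions divide a single trajectory into three groups on which $U_t$ is constant. The median of the three group averages estimates $-\theta$ at rate $n^{-1/2}$.

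## 7 Conclusion

Given a latent model for states and actions, the minimax rate of OPE is set by one rational exponent, and we have determined its possible values. Weighting attains the root-$n$ rate whenever any method does. In every other identified model, products of rewards attain the optimal, slower rate.

Our constants and the window length $\ell_0$ depend on the model, and we give no explicit bounds for them. The program (1) can be nonconvex when higher moments are used. Efficient computation and infinite-dimensional reward classes are left open.

## Appendix A: Additional Lemmas

We use two elementary facts throughout.

- If $F$ is a polynomial in the $M_j$, then $F(\theta)-F(\theta')\in\mathcal I$.
- Each fixed element of $\mathcal I$ is bounded in absolute value by $CD$ on $[-1,1]^{2p}$. This follows by expanding it in the first $J_0$ generators.

**Lemma 1.** *Fix $\ell$ and a nonempty $I\subseteq[\ell]$. Almost surely, the polynomial $\theta\mapsto\mathbb E[\prod_{i\in I}g_\theta(X_i)\mid Z_{1:\ell}]$ belongs to $V=\operatorname{span}\{M_j:\ell_j=\ell,\ I_j=I\}$.*

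*Proof.* Work in the finite-dimensional space of forms of degree $|I|$. Apply a linear functional that annihilates $V$ to the random polynomial. The result is a bounded function of $Z_{1:\ell}$ with zero integral over every set in a generating algebra. It therefore vanishes almost surely. Apply this to a finite basis of the annihilator of $V$. ∎

**Lemma 2.** *Let $V_1,\dots,V_T$ be a Markov chain whose kernels satisfy $K_t(x,\cdot)\ge\kappa\nu_t(\cdot)$, for probability measures $\nu_t$ and some $\kappa\in(0,1]$. Let $h_t$ be measurable complex functions with $|h_t|\le\kappa/8$. Put $\Lambda_0=1$ and $\Lambda_t=\mathbb E\prod_{i\le t}(1+h_i(V_i))$. Then for all $t\in[T]$,*
$$\Lambda_t\ne0\qquad\text{and}\qquad|\Lambda_t/\Lambda_{t-1}-1|\le1/4.$$

*Proof.* We use the variation norm in which probability measures have norm one. Let $\lambda_t$ be the law of $V_t$. When $\Lambda_{t-1}\ne0$, define a complex measure of total mass one by
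$$\gamma_t(B)=\Lambda_{t-1}^{-1}\,\mathbb E\Big[\mathbf 1_B(V_t)\prod_{i<t}(1+h_i(V_i))\Big].$$
We show by induction that $\gamma_t$ is defined and $\|\gamma_t-\lambda_t\|\le1$. This is clear for $t=1$.

If it holds at $t$, then $\|\gamma_t\|\le2$, so $|\gamma_t(h_t)|\le\kappa/4$. Since $\Lambda_t/\Lambda_{t-1}=1+\gamma_t(h_t)$, both conclusions hold at $t$. Set $\tilde\gamma_t=(1+h_t)\gamma_t/(1+\gamma_t(h_t))$. Then
$$\|\tilde\gamma_t-\gamma_t\|=\frac{\|(h_t-\gamma_t(h_t))\gamma_t\|}{|1+\gamma_t(h_t)|}\le\frac{(3\kappa/8)\cdot2}{3/4}=\kappa.$$
We have $\gamma_{t+1}-\lambda_{t+1}=(\tilde\gamma_t-\lambda_t)K_t$. By the minorization, $K_t$ contracts measures of mass zero by the factor $1-\kappa$. Hence $\|\gamma_{t+1}-\lambda_{t+1}\|\le(1-\kappa)(1+\kappa)\le1$. ∎

**Lemma 3.** *For each $a>0$ there are $c,C>0$ with the following property. Let $H$ be holomorphic with $|H|\le1$ on $\{x\in\mathbb C^{2p}:\|x\|_\infty<a\}$. Suppose each homogeneous component of its Taylor series at $0$ lies in $\mathcal I$. Then $|H(x)|\le CD(x)$ for all real $x$ with $\|x\|_\infty\le c$.*

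*Proof.* The case $\mathcal I=0$ is trivial. Otherwise, since $\mathcal I$ is homogeneous, it has a finite Gröbner basis of monic homogeneous polynomials $E_k$ for the lexicographic order. Let $x^{\nu_k}$ be the leading monomial of $E_k$. For positive radii $\varrho=(\varrho_i)$, define
$$\Big\|\sum_\nu b_\nu x^\nu\Big\|_\varrho=\sum_\nu|b_\nu|\varrho^\nu.$$

Take an integer $K$ exceeding all degrees of the $E_k$, and set $\varrho_i=t\,s^{K^{2p-i}}$. For large $s$,
$$\|E_k-x^{\nu_k}\|_\varrho\le\varrho^{\nu_k}/2\quad\text{for all }k.$$
By homogeneity these inequalities do not depend on $t>0$. Choose $t$ so that every $\varrho_i\le\min(1,a/2)$.

Let $F\in\mathcal I$ be nonzero, with leading term $bx^\nu$. Some $x^{\nu_k}$ divides $x^\nu$. Subtracting $bx^{\nu-\nu_k}E_k$ keeps the polynomial in $\mathcal I$, lowers its leading monomial, and reduces its norm by at least $|b|\varrho^\nu/2$. The order is a well-order, so repetition reaches zero in finitely many steps. The sum of $|b|\varrho^\nu$ over all steps is at most $2\|F\|_\varrho$. Thus for real $x$ with $|x_i|\le\varrho_i$,
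$$|F(x)|\le2\|F\|_\varrho\max_k\frac{|E_k(x)|}{\varrho^{\nu_k}}\le C\|F\|_\varrho\,D(x).$$
The constant does not depend on $F$.

Apply this to each homogeneous component of $H$ and sum. Cauchy's estimates give $\|H\|_\varrho\le\sum_\nu2^{-|\nu|}=2^{2p}$, which completes the proof. ∎

For small $\theta$, let $\mathbb P_\theta$ be the law of the data when
$$R_t=\sigma Y_t,\qquad\mathbb P(Y_t=y\mid X_t)=\tfrac12\big(1+y\,g_\theta(X_t)/\sigma\big),\quad y\in\{-1,1\}.\tag{3}$$
These rewards satisfy Assumption 4, with $\mu=g_\theta$.

**Lemma 4.** *There are $c_0\in(0,1]$ and $C$ such that, for all trajectory lengths and all $\theta,\theta'\in[-c_0,c_0]^p$,*
$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})\le Cn\,D(\theta,\theta')^2.$$

*Proof.* Relative entropy adds over trajectories, so consider one of length $T$. The law of $Z_{1:T}$ does not depend on $\theta$. It suffices to bound the conditional relative entropy given $Z_{1:T}$, with a nonrandom constant.

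*Step 1: the reversed chain.* Let $\nu_t$ be the law of $U_t$ given $Z_{1:t}$. By Bayes' formula, the law of $U_t$ given $Z_{1:t}$ and $U_{t+1}=u'$ is
$$\frac{f(Z_t,u,u')\,\nu_t(du)}{\int f(Z_t,\tilde u,u')\,\nu_t(d\tilde u)}\ \ge\ \delta^2\nu_t(du).$$
Later variables depend on the past only through $(S_{t+1},U_{t+1})$, and $S_{t+1}$ is part of $Z_t$. Conditioning on them therefore does not change this law. So given $Z_{1:T}$, the sequence $U_T,\dots,U_1$ is a Markov chain as in Lemma 2, with $\kappa=\delta^2$.

*Step 2: a uniform complex extension.* Fix signs $y_{1:T}$, and fix $Z_{1:T}$ outside the finitely many null sets of Lemma 1. Define $\Gamma_{T+1}=1$ and
$$\Gamma_t(\theta)=\mathbb E\Big[\prod_{i=t}^T\big(1+y_ig_\theta(X_i)/\sigma\big)\ \Big|\ Z_{1:T}\Big],\qquad p_t(\theta)=\frac{\Gamma_t(\theta)}{2\Gamma_{t+1}(\theta)}.$$
For small real $\theta$, $p_t(\theta)$ is the probability that $Y_t=y_t$ given $Y_{t+1:T}=y_{t+1:T}$ and $Z_{1:T}$. Put $a=\sigma\delta^2/(8G)$. By Lemma 2, the polynomials $\Gamma_t$ have no complex zeros with $\|\theta\|_\infty<a$. On that set, $p_t$ is holomorphic and $|p_t-1/2|\le1/8$.

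*Step 3: division.* We have
$$p_t(\theta)-p_t(\theta')=\frac{[\Gamma_t(\theta)-\Gamma_t(\theta')]\,\Gamma_{t+1}(\theta')-\Gamma_t(\theta')\,[\Gamma_{t+1}(\theta)-\Gamma_{t+1}(\theta')]}{2\,\Gamma_{t+1}(\theta)\,\Gamma_{t+1}(\theta')}.$$
Expanding the products and applying Lemma 1 shows that both square brackets lie in $\mathcal I$. The reciprocal of the denominator is a real power series. Since $\mathcal I$ is homogeneous, every homogeneous component of the quotient lies in $\mathcal I$.

Lemma 3 now gives $|p_t(\theta)-p_t(\theta')|\le CD(\theta,\theta')$ on a cube around the origin. Neither the cube nor $C$ depends on $t$, $T$, $y_{1:T}$ or $Z_{1:T}$. We take $c_0$ small enough that $[-c_0,c_0]^p$ also lies in $\Theta$.

*Step 4: the chain rule.* Two Bernoulli laws with parameters in $[3/8,5/8]$ have relative entropy at most five times their squared parameter difference. Apply the chain rule in the order $Y_T,\dots,Y_1$. The conditional relative entropy is at most $CT\,D(\theta,\theta')^2$. ∎

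**Lemma 5.** *If $\mu=g_\theta$, then $\mathbb E\|\bar M-M(\theta)\|_*\le Cn^{-1/2}$, uniformly in $J$.*

*Proof.* Fix $j$, and write $\ell=\ell_j$ and $K=\max(1,G^2+\sigma^2)$. The number of windows is $n_j=\sum_i(T_i-\ell+1)\ge n/\ell$. By conditional independence of the rewards, each summand has mean $M_j(\theta)$ and second moment at most $K^\ell$.

Consider two windows in one trajectory whose starting points differ by $k\ge\ell$. Their summands are conditionally independent given the chain, with conditional means bounded by $K^{\ell/2}$. The covariance inequality for bounded mixing variables bounds their covariance by $4K^\ell\beta(k-\ell+1)$. Using Cauchy–Schwarz for overlapping windows, we get
$$\mathbb V[\bar M_j]\le\frac{\ell K^\ell}{n}\Big(2\ell+8\sum_{k\ge1}\beta(k)\Big).$$
Since $\ell\le j$, this gives $\mathbb E|\bar M_j-M_j(\theta)|\le C^jn^{-1/2}$. Divide by $j!$ and sum. ∎

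## Appendix B: Omitted Proofs

### Proof of Theorems 1 and 4

*The exponent.* By the Tarski–Seidenberg theorem, sets defined by quantified real polynomial inequalities are semialgebraic (Bochnak et al., 1998). Hence $\omega$ is a semialgebraic function. It is bounded and nondecreasing. Since $D$ is Lipschitz on the cube and vanishes on the diagonal, and $L\ne0$, we also have $\omega(\epsilon)\ge c\epsilon$ for $\epsilon\le1$.

Every positive semialgebraic function on $(0,1)$ is asymptotic at $0$ to $b\epsilon^\alpha$, for some $b>0$ and rational $\alpha$. This is the leading term of its Puiseux expansion; see also van den Dries and Miller (1996). The bounds above force $\alpha\in[0,1]$. It follows that $\omega(\epsilon)\ge c\epsilon^\alpha$ on $(0,1]$, and $\omega(\epsilon)\le C\epsilon^\alpha$ for all $\epsilon\ge0$, with the convention $0^0=1$.

*Upper bounds.* Let $\mu=g_\theta$ and $e=\|\bar M-M(\theta)\|_*$. The definition of $\hat\theta$ gives $\|\hat M(\hat\theta)-\bar M\|_*\le e+\eta$. Hence $\|M(\hat\theta)-M(\theta)\|_*\le2(e+\eta)$, and $D(\hat\theta,\theta)\le2\,J_0!\,(e+\eta)$. Therefore
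$$|\hat v-v|\le\eta+\omega\big(2\,J_0!\,(e+\eta)\big)\le\eta+C(e+\eta)^\alpha.$$
Lemma 5 gives the probability bound of Theorem 4. For $\eta=0$, Jensen's inequality gives the risk bound, which is also the upper bound of Theorem 1.

*Lower bound.* Let $\epsilon=c_1n^{-1/2}$ with $c_1\le1$. Take a pair attaining $\omega(\epsilon)$, and multiply both members by $c_0$. Each $M_j$ is homogeneous of positive degree, so the new pair still has $D\le\epsilon$. Its values differ by $c_0\omega(\epsilon)$.

For small $c_1$, Lemma 4 bounds the relative entropy between the two data laws by $1/2$. Pinsker's inequality then bounds their total variation distance by $1/2$. Under one of the two laws, any estimator therefore has error at least $c_0\omega(\epsilon)/2\ge cn^{-\alpha/2}$ with probability at least $1/4$.

*Identification.* If $\alpha>0$, then $\omega(0)=0$, so the observable moments determine $v$. If $\alpha=0$, compactness gives a pair with $D=0$ and different values. After scaling by $c_0$, Lemma 4 shows that their data laws coincide for every length. ∎

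### Proof of Theorem 2

Let $\mathcal N$ be the common kernel of the linear forms $M_j$ with $|I_j|=1$. By Lemma 1, $\theta\in\mathcal N$ exactly when all the conditional means in the balance condition vanish for $g_\theta$. Since $\Theta$ contains a neighborhood of zero, the condition says that $L$ vanishes on $\mathcal N$. Equivalently, $L$ is in the span of these linear forms.

(a) In this case $L(\theta)-L(\theta')\in\mathcal I$. So $\omega(\epsilon)\le C\epsilon$, and $\alpha=1$. Expand $L(\theta)-L(\theta')$ in the first $J_0$ generators and keep the terms of degree one. This gives
$$L=\sum_{j\le J_0,\ |I_j|=1}b_jM_j$$
for constants $b_j$. The corresponding statistic $\sum_jb_j\bar M_j$ is an unbiased weighted estimator. Its weights are bounded by $\sum_j|b_j|n/n_j\le\sum_j|b_j|\ell_j$. Lemma 5 bounds its risk.

(b) Choose $\theta_0\in\mathcal N\cap[-c_0,c_0]^p$ with $L(\theta_0)\ne0$. Compare $t\theta_0$ and $-t\theta_0$ for $0<t\le1$. The linear moments vanish at both points, and all moments of even degree agree. Every other moment has degree at least three. Thus $D(t\theta_0,-t\theta_0)\le Ct^3$, while the values differ by $2t|L(\theta_0)|$. Hence $\alpha\le1/3$.

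Under $\mathbb P_{\theta_0}$, every reward has mean zero given all states and actions. So does every weighted estimator. Conditional Jensen's inequality gives $\mathbb E|\hat\tau_W-v|\ge|L(\theta_0)|$.

(c) With iid confounders, the $U_i$ are independent given $Z_{1:\ell}$, with laws $\varphi(\cdot\mid Z_i)$. Therefore
$$\mathbb E\Big[\prod_{i\in I}g_\theta(X_i)\ \Big|\ Z_{1:\ell}\Big]=\prod_{i\in I}\mathbb E[g_\theta(X_i)\mid Z_i].$$
By Lemma 1 and stationarity, each factor lies in the span of the moments of length one. Expand the factors in a basis of that span and integrate. This shows that every $M_j$ is a polynomial in the moments of length one. Their differences thus generate $\mathcal I$, and their common kernel is $\mathcal N$. If the balance condition fails, then $D(\theta_0,0)=0$ for the $\theta_0$ of part (b), so $\alpha=0$. ∎

### Proof of Theorem 3

Write $\alpha=q/(3k)$, with integers $0\le q\le k$ and $k\ge1$. Let $\theta=(x,y,w_0,\dots,w_k)$ range over $\Theta=[-1,1]^{k+3}$. Define the cubic forms
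$$F_0=x^3-yw_q^2,\qquad F_j=y(w_j^2-w_{j-1}w_{j+1})\quad(0<j<k),\qquad F_k=yw_k^2+rw_0^3.$$
Theorem 3 uses $r=0$. We carry the parameter $r\in[0,1/2]$ for use in Theorem 5.

*Step 1: the modulus of these forms.* Let $r=0$. Suppose that each $w_j$ and each $F_j$ differs by at most $\epsilon\in(0,1]$ between $\theta$ and $\theta'$. Put $h=|y-y'|\le2$. Then
$$h\,|w_j^2-w_{j-1}w_{j+1}|\le5\epsilon\quad(0<j<k),\qquad hw_k^2\le5\epsilon.$$
Let $a_j=\sqrt h\,|w_j|+\sqrt{5\epsilon}$. For $0<j<k$,
$$a_j^2\le2hw_j^2+10\epsilon\le2h|w_{j-1}w_{j+1}|+20\epsilon\le4a_{j-1}a_{j+1}.$$
So the sequence $\log a_j-j(k-j)\log2$ is convex. Since $a_0\le4$ and $a_k\le2\sqrt{5\epsilon}$,
$$a_q\le2^{q(k-q)}a_0^{1-q/k}a_k^{q/k}\le C\epsilon^{q/(2k)}.$$
The constraint on $F_0$ now gives $|x^3-x'^3|\le3\epsilon+hw_q^2\le C\epsilon^{q/k}$. As $|x-x'|^3\le4|x^3-x'^3|$, we conclude that $|x-x'|\le C\epsilon^\alpha$.

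This order is attained. For $0<t\le1$, take
$$w_j=w'_j=t^j,\qquad(x,y)=(t^{2q/3},1),\qquad(x',y')=(0,0).\tag{4}$$
All the forms agree except $F_k$, which differs by $\epsilon=t^{2k}$. Also $|x-x'|=\epsilon^\alpha$.

*Step 2: the confounder chain.* Let $\xi_t,\zeta_t,\varepsilon_t,\varepsilon'_t$, for $t\in\mathbb Z$, be independent signs. Their means are $0,0,1/2,\gamma$ respectively, where $0\le\gamma\le1/2$. Put
$$\kappa_{t+1}=\xi_t\varepsilon_t,\qquad\chi_{t+1}=\zeta_t\kappa_t\varepsilon'_t.$$
Then $(\xi_t,\zeta_t,\kappa_t,\chi_t)$ is a stationary Markov chain, with all transition probabilities at least $1/64$.

We have $\chi_{t+2}=\xi_t\zeta_{t+1}\varepsilon_t\varepsilon'_{t+1}$, so the triples $(\xi_t,\zeta_{t+1},\chi_{t+2})$ are independent across $t$. Within a triple the signs are fair and pairwise independent, and their product has mean $\gamma/2$.

Let $U_t$ consist of three independent copies of this chain, marked by superscripts, with $\gamma=1/2$, $1/2$ and $r/2$.

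*Step 3: states, policies and rewards.* There is one hub state. For each $j\in\{0,\dots,k\}$ there is also one leaf state and one corridor of three consecutive states. From the hub, the next state is uniform over the hub itself, the leaves and the corridor entrances. Leaves and corridor exits lead back to the hub. These transitions ignore actions and confounders. The state chain is irreducible and aperiodic.

The evaluation policy always takes action $1$. The behavior policy takes action $1$ with probability $(2+\xi^1)/4$ at the hub, and with probability $1/2$ elsewhere. Assumptions 1 and 2 hold.

Write
$$F_j=l_{11}l_{12}l_{13}+l_{21}l_{22}l_{23}+r\,l_{31}l_{32}l_{33},$$
where each factor depends on $j$ and is either zero or a signed coordinate of $\theta$. Define the mean reward $g_\theta$ as follows.

- At the hub it is $x(1-2\xi^1)\mathbf 1\{a=1\}$.
- At leaf $j$ it is $w_j$.
- At the three states of corridor $j$ it is, in order, $\sum_il_{i1}\xi^i$, $\sum_il_{i2}\zeta^i$ and $\sum_il_{i3}\chi^i$.

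This class is linear in $\theta$ and does not depend on $r$. The value is $L(\theta)=b_0x+b_1\sum_jw_j$, where $b_0,b_1>0$ are the stationary probabilities of the hub and of a leaf.

*Step 4: the moments.* A hub visit at time $t$ uses only the triples indexed by $t$, and so does a corridor entered at time $t$. Different visits therefore remain independent given the states and actions. We compute their conditional contributions.

- A hub reward has mean zero, because $\mathbb E[(1-2\xi^1)(2+\xi^1)]=0$.
- A leaf contributes $w_j$.
- Within a corridor, any product of one or two rewards has mean zero. The product of all three has mean $F_j/4$.

Thus every moment is a polynomial in the $w_j$ and $F_j$. Its coefficients do not depend on $r$, and neither does the law of the states and actions. Conversely, each $w_j$ and $F_j$ is a multiple of a moment.

The differences of the $w_j$ and $F_j$ therefore generate $\mathcal I$. Their largest absolute value is comparable to $D$ on the cube. For $r=0$, Step 1 and the formula for $L$ give $c\epsilon^\alpha\le\omega(\epsilon)\le C\epsilon^\alpha$. ∎

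### Proof of Theorem 5

For $0<\alpha\le1/3$, use the models just constructed. Property (i) is Theorem 3.

The confounder $U_t$ involves only one sign whose law depends on $r$, and so does each transition. Hence the kernels and stationary laws of $\mathcal M_r$ and $\mathcal M_0$ are within $Cr$ in total variation. Property (ii) follows from (2).

For (iii), take the pair (4) with $t^{2k}=r$. Use $\theta$ under $\mathcal M_0$ and $\theta'$ under $\mathcal M_r$. Now $F_k=r$ in both models, and all the other forms agree as before. Multiply both parameters by a small constant, independent of $r$, so that (3) is defined. Homogeneity preserves these equalities.

By Step 4, every product of distinct rewards has the same conditional mean in the two models, given the states and actions. These means determine the joint law of two-valued rewards. The data laws therefore coincide, while the values differ by a constant multiple of $t^{2q/3}=r^\alpha$.

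For $\alpha=1$, take one state and iid fair signs $U_t$. Let $\pi_b(1\mid u)=(1+ru)/2$, and let $\pi_e$ always take action $1$. Put $g_x=x(1+u)\mathbf 1\{a=1\}$. Then the actions are fair, $\mathbb E[g_x\mid A=1]=x(1+r)$, and $v=x$. The balance condition holds, which gives (i), and (2) gives (ii). Fix a small $b>0$. With rewards (3), the choices $x=b$ under $\mathcal M_0$ and $x=b/(1+r)$ under $\mathcal M_r$ give the same data law. Their values differ by $br/(1+r)$. ∎

### Proof of Corollary 1

Begin the list of tests with $(1,\{z\},\{1\})$ for all $z$, and use only these in (1). By Theorem 2, they generate $\mathcal I$ and $\alpha=1$. Let $\hat p(z)$ be the empirical frequency of $z=(s,a,s')$. Define
$$\hat M_z(\theta)=\hat p(z)\int g_\theta(s,a,u)\,\hat\varphi(du\mid z),$$
$$\hat L(\theta)=\sum_z\hat p(z)\,\hat d(s)\sum_{a'}\pi_e(a'\mid s)\int g_\theta(s,a',u)\,\hat\varphi(du\mid z).$$
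With the true frequencies, posterior and density ratio, these expressions equal $M_z$ and $L$. For $L$, this uses that $U$ is independent of $S$ and has the same law under both policies.

By Assumption 1, each empirical frequency has error $O_p(n^{-1/2})$. The sums are finite and $|g_\theta|\le G$, so $\eta=O_p(n^{-1/2}+r_n)$. Theorem 4 completes the proof. ∎
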